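\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[breaklinks,colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Real}{Re}

\begin{document}

\title{One reservoir kernel for all stable analytic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single reservoir kernel is constructed whose Hilbert space contains, exactly, the input/output map of every exponentially stable, real-analytic, finite-dimensional state-space system with bounded inputs. No continuous kernel has this property if any one of the three hypotheses on the system is removed. The kernel is the limit of a random reservoir made of $m$ independent small modules. With only a linear readout, this reservoir approximates each such system with $N$ states and $d$ inputs up to a uniform error $\exp(-c(\log m)^{1+1/(N+d)})$. It does so for all $N$ at once, and no fixed reservoir has a better exponent. The size needed is quasi-polynomial in the memory of the target, whereas Volterra series can require exponentially many terms. As a consequence, one forecaster has regret $n^{o(1)}$ against every system in the class, on arbitrary bounded data of length $n$, using $n^{o(1)}$ operations per step.
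\end{abstract}

\begin{IEEEkeywords}
Reservoir computing, reservoir kernel, strong universality, fading memory, Volterra series, Kolmogorov width, online learning.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{eservoir} computing~\cite{Maass,JH} learns a nonlinear input/output system by feeding the input into an untrained state-space system and fitting a linear readout. Its theoretical basis is a collection of density theorems in the space of fading memory functionals~\cite{BC,GO18}. In many of them the reservoir is chosen after the target. A reservoir is called {\bfi strongly universal} when it is fixed first and only the readout depends on the target.

Gonon, Grigoryeva, and Ortega~\cite{GGO}, building on~\cite{CGGOT}, obtained such a reservoir on a tensor algebra from Volterra series. They showed that its kernel obeys a scalar recursion and that its {\bfi reproducing kernel Hilbert space (RKHS)} is dense. By matching coefficients, they also wrote analytic fading memory filters as linear readouts of it. Those readouts need not be continuous, whereas kernel methods work with continuous ones. Moreover, density says nothing about the size of the reservoir that a given accuracy requires. Both difficulties occur for very simple targets, as Section~\ref{sec:ill} shows. {\it This paper asks which systems one fixed reservoir can represent exactly with continuous readouts, and how large a fixed finite reservoir must be to approximate them.}

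\subsection{The Results}

Our targets are the {\bfi stable analytic systems}: real-analytic state-space systems with a compact state set in some $\R^N$ that forget their initial state exponentially fast. The nonlinearity may be strong and the forgetting slow. Write $D=N+d$, where $d$ is the input dimension.
\begin{description}
\item[(i)] One RKHS contains all stable analytic systems (Theorem~\ref{thm:exact}).
\item[(ii)] No continuous kernel achieves this if analyticity is relaxed to $C^\infty$, if exponential forgetting is relaxed to fading memory, or if $\R^N$ is replaced by a Hilbert space (Theorem~\ref{thm:no}).
\item[(iii)] One random reservoir reaches the accuracy $\varepsilon$ on systems with memory $L$ once its size $m$ satisfies
\[
\log m\ \ge\ C\log^{D+1}L+C\log^{D/(D+1)}(1/\varepsilon)
\]
(Theorem~\ref{thm:upper}). The exponent $D/(D+1)$ is optimal among all fixed reservoirs. For $N\ge2$, the exponent $D+1$ cannot be lowered below $D-1$ (Theorem~\ref{thm:lower}).
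\item[(iv)] Online least squares on this reservoir predicts every stable analytic system with average excess loss $n^{-1+o(1)}$, in total time $n^{1+o(1)}$ (Theorem~\ref{thm:learn}).
\end{description}
The idea is to expand in the coefficients of the state map, rather than in the input as Volterra series do. The output of a stable system is a holomorphic function of those coefficients. It is therefore the average of the outputs of nearby systems with complex coefficients, and a random ensemble of small systems contains such neighbors of every target.

Several earlier results are related. Parallel reservoirs that cover a class of targets appear in~\cite{YT}. Algebraic rates for random reservoirs are proved in~\cite{GGO23,GGO24} for Sobolev-type and Barron-type classes, and~\cite{PHB} studies the metric entropy of Lipschitz fading memory classes. Exact realizations by infinite-dimensional state-affine systems are developed in~\cite{Shape}; our requirement is that one Hilbert space system serve all targets. Continuous-time recurrent networks with small weights are placed in a signature RKHS in~\cite{FMVB}. Spectral filtering~\cite{HSZ} provides fixed features for classes of linear systems. Its extension~\cite{DBH} treats autonomous nonexpansive nonlinear systems under a condition on linear observers. We know of no earlier result of the form (i), or of a superpolynomial rate for a fixed reservoir on all stable analytic systems.

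Some of our tools are borrowed. Taylor expansion in infinitely many coefficients comes from the theory of parametric PDEs~\cite{CDS,CD}. The sampling argument follows~\cite{CDL}, and its connection with random features is explained in~\cite{Bach}. The proof of (ii) uses an orthogonality obstruction close to the type and cotype arguments of~\cite{SS}.

\subsection{Notation, setup, and preliminary discussion}

\noindent{\bf Systems and reservoir kernels.} Inputs take values in the closed Euclidean unit ball $\cZ\subset\R^d$; other radii reduce to this one by scaling. We write $u_t$ for the first coordinate of $z_t\in\cZ$. The space $\cI=\cZ^{\mathbb Z_-}$ of input histories $\bz=(\ldots,z_{-1},z_0)$ is compact in the product topology, and $\|\cdot\|_\infty$ is the supremum norm on it. A system
\begin{equation}\label{eq:sys}
x_t=F(x_{t-1},z_t),\qquad y_t=h(x_t),\qquad x_t\in X,
\end{equation}
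has the {\bfi echo state property (ESP)} if each $\bz\in\cI$ admits exactly one solution in $X$. It then defines a functional $H(\bz)=y_0$. It has the {\bfi fading memory property (FMP)} if $x_0$ depends continuously on $\bz$. Outputs are scalar, since vector outputs can be treated one coordinate at a time.

Suppose that a system with the ESP and the FMP has its states in a Hilbert space $\cX$. Its {\bfi reservoir kernel} $K(\bz,\bz')=\langle x_0(\bz),x_0(\bz')\rangle$ is continuous. The RKHS $\HH$ of $K$ consists of the continuous readouts $\langle W,x_0(\cdot)\rangle$ with $W\in\cX$, and such a readout has norm at most $\|W\|$; see~\cite{GGO}.

\medskip
\noindent{\bf Stable analytic systems.} Let $|\cdot|$ denote the maximum norm on $\C^N$ and the induced operator norm. For a word $w=(z_1,\ldots,z_k)\in\cZ^k$, set $F_w=F(\cdot,z_k)\circ\cdots\circ F(\cdot,z_1)$. A prime on a state map denotes its Jacobian in $x$.

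We call \eqref{eq:sys} a {\bfi stable analytic system of order $N$} if $X\subset\R^N$ is compact and nonempty, $F(X\times\cZ)\subset X$, the maps $F$ and $h$ are real-analytic near $X\times\cZ$ and $X$, and there is $L\ge2$ such that
\begin{equation}\label{eq:stab}
\diam F_w(X)\le Le^{-k/L},\qquad \sup_X|F_w'|\le Le^{-k/L}
\end{equation}
for all $k\ge0$ and $w\in\cZ^k$. We call $L$ the {\bfi memory}. The first bound implies the ESP and the FMP. Examples include all analytic contractions of a convex body, in any norm, and in particular contractive $\tanh$ networks and contractive polynomial state-affine systems.

After a translation we may assume that $0\in X$. For some $r\in(0,1]$, the map $G=(F,h\circ F)$ extends holomorphically to the $r$-neighborhood of $X\times\cZ$ in $\C^D$, with $|G|\le1/r$ there. We write $\cS(X,r,L)$ for the class of systems with these data, and also for the set of their functionals.

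\section{The reservoir kernel of a random ensemble}

\subsection{The ensemble reservoir}

\noindent{\bf Random modules.} A {\bfi type} is a tuple $\iota=(N,Y,a,B,J)$. Here $N$, $1/a$, $B$, and $J$ are positive integers, and $Y\subset\R^{D}$ is a nonempty finite union of closed dyadic cubes of equal size. There are countably many types.

Let $p_1,p_2,\ldots$ be the orthonormal polynomials of $L^2(Y)$ obtained from the monomials ordered by degree. Set $n_k=1+\deg p_k$, so that $n_k\ge k^{1/D}$. On the compact set
\[
\Omega=\{\xi\in\C^D:\ |p_k(\xi)|\le Be^{an_k}\text{ for all }k\}
\]
define a map with values in $\C^N\times\C$ by
\begin{equation}\label{eq:module}
G_\theta=(F_\theta,h_\theta)=B\sum_{k\ge1}\theta_k\,e^{-3an_k}p_k ,
\end{equation}
where $\theta_k\in\C^{N+1}$ and $|\theta_k|\le1$. The series converges uniformly and is bounded by $A=B^2\sum_ke^{-2an_k}$.

A {\bfi module} is a pair $\omega=(\iota,\theta)$. It evolves by $(x_t,y_t)=G_\theta(x_{t-1},z_t)$, and we record its state as $s_t=(x_t,y_t)/A$. It is {\bfi accepted} if, for all words $v$, all $k\ge0$, and all $w\in\cZ^k$,
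\begin{equation}\label{eq:accept}
\begin{gathered}
\{F_{\theta,v}(0)\}\times\cZ\subset\Omega,\\
|F_{\theta,vw}(0)-F_{\theta,w}(0)|\le Je^{-k/J}.
\end{gathered}
\end{equation}
Otherwise it is switched off, that is, $s_t=0$.

Let $S_\omega$ be the closure of the set of states reachable from zero. By \eqref{eq:accept} and the uniform continuity of $G_\theta$, the images of $S_\omega$ after $k$ steps have diameters tending uniformly to zero. Every module therefore has the ESP and the FMP on $S_\omega$. We write $\phi_\omega(\bz)$ for the last coordinate of $s_0$, so that $|\phi_\omega|\le1$.

Fix a probability $\pi_0$ that is positive on every tuple $(N,Y,a,B)$ and under which $N$ and the number of cubes in $Y$ have finite means. A {\bfi random module} has type $\iota$ with probability $\pi_0(N,Y,a,B)/(J(J+1))$. Given the type, the scalar entries of $\theta$ are independent and uniform on the complex unit disc. Denote this law by $\mu$.

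\medskip
\noindent{\bf All modules in parallel.} Let $\cX$ be the space of square-integrable maps $\omega\mapsto s(\omega)\in\C^{N(\omega)+1}$, with the real inner product $\Real\int s^*s'\,d\mu$. The {\bfi ensemble reservoir} has as states those $s\in\cX$ with $s(\omega)\in S_\omega$ almost everywhere. It updates each $s(\omega)$ using the module $\omega$.

Measurability holds because $G_\theta(\xi)$ is jointly continuous and \eqref{eq:accept} is a closed condition on $\theta$. The ESP holds module by module, and the FMP follows by dominated convergence. We denote the reservoir kernel by $K^{\rm ens}$ and its RKHS by $\HH^{\rm ens}$. They depend only on $d$ and $\pi_0$.

\subsection{The ensemble kernel is exactly universal}

\begin{theorem}[Exact strong universality]\label{thm:exact}
The functional $H$ of every stable analytic system belongs to $\HH^{\rm ens}$. More precisely, there is a set $E$ of modules of one type, with $\mu(E)>0$, such that
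\begin{equation}\label{eq:mean}
H(\bz)=\frac{A}{\mu(E)}\int_E\phi_\omega(\bz)\,d\mu(\omega)\quad\text{for all }\bz\in\cI.
\end{equation}
If $H\in\cS(X,r,L)$, then $\|H\|_{\HH^{\rm ens}}\le\exp(C\log^{D+1}L)$, where $C$ depends only on $X,r,d,\pi_0$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Delay lines with polynomial readouts are stable analytic systems. By the Stone--Weierstrass theorem, $\HH^{\rm ens}$ is therefore also dense in $C^0(\cI)$. The next result, proved in Appendix~\ref{app:no}, shows that each hypothesis on the targets is needed, whatever the reservoir.

\begin{theorem}[Limits of exact representation]\label{thm:no}
The RKHS of any continuous kernel on $\cI$ omits a functional from each of the following classes.
\begin{description}
\item[(i)] Systems on a compact interval with $F$ and $h$ of class $C^\infty$ and $F'=1/2$.
\item[(ii)] Systems on a closed disc in $\R^2$ with $F$ polynomial and $h$ linear that have the ESP and the FMP.
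\item[(iii)] Systems on a Hilbert space in which $F$ is a uniform contraction in the state, $F$ is affine in each argument, and $h$ is a bounded quadratic form.
\end{description}
\end{theorem}

\begin{remark}
The functionals used for (iii), minus their values at zero, satisfy the hypotheses of~\cite[Theorem II.2(ii)]{GGO}. The summable inputs considered there are dense in $\cI$. Applying (iii) to the kernel $K+1$ shows that the readouts in that statement cannot all be continuous. No other Hilbert space reservoir with the ESP and the FMP would make them so.
\end{remark}

\subsection{Finite reservoirs of optimal size}

Draw independent modules $\omega_1,\omega_2,\ldots$ from $\mu$ and set $\phi_i=\phi_{\omega_i}$. The first $m$ of them form a reservoir with the ESP and the FMP. Its dimension is almost surely $O(m)$.

\begin{theorem}[Superpolynomial approximation]\label{thm:upper}
There are $c,C>0$, depending only on $X,r,d,\pi_0$, with the following property. Let $m\ge\exp(C\log^{D+1}L)$. With probability at least $1-m^{-1/4}$, every $H\in\cS(X,r,L)$ admits a readout $W\in\C^m$ with $\|W\|_2\le1$ and
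\begin{equation}\label{eq:rate}
\Big\|H-\Real\sum_{i=1}^mW_i\phi_i\Big\|_\infty\le\exp\big(-c(\log m)^{1+1/D}\big).
\end{equation}
Moreover, almost every sequence $(\omega_i)$ has this property: every stable analytic system, of every order, admits such readouts for all sufficiently large $m$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For the converse we use the nonlinear autoregressions
\begin{equation}\label{eq:narx}
y_t=u_t+g(y_{t-1},\ldots,y_{t-N},z_t),
\end{equation}
where $g(\xi)=\sum_\alpha g_\alpha\xi^\alpha$ is real and
\[
\|g\|_*:=\sum_\alpha|g_\alpha|\,4^{\alpha_1+\cdots+\alpha_D}\le1.
\]
Their functionals $H_g$ belong to $\cS([-2,2]^N,1/4,16N)$. In the next statement, $V$ is any real vector space of bounded functions on $\cI$ of dimension at most $m$, where $m\ge2$, and distances are uniform. This covers the linear readouts of every fixed reservoir with $m$ bounded features.

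\begin{theorem}[Lower bounds for all fixed reservoirs]\label{thm:lower}\
\begin{description}
\item[(i)] For every ball $\mathcal B$ of positive radius contained in the real unit ball of $\|\cdot\|_*$, there is $C$ such that, for all $m$ and $V$,
\[
\sup_{g\in\mathcal B}\dist(H_g,V)\ge\exp\big(-C(\log m)^{1+1/D}\big).
\]
\item[(ii)] For each $N\ge2$ there are $X\subset\R^N$ and $r,c>0$ such that the following holds for large $L$. If $\dist(H,V)\le1/10$ for all $H\in\cS(X,r,L)$, then $m\ge\exp(c\log^{D-1}L)$.
\end{description}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The two theorems show that the Kolmogorov $m$-width of the class \eqref{eq:narx} is
\[
\exp\big(-\Theta\big((\log m)^{1+1/(N+d)}\big)\big),
\]
and that one random reservoir attains this order for all $N$.

\begin{remark}
The exponent is optimal even when the constants may depend on the target. Suppose that spaces $V_m$ with $\dim V_m\le m$ satisfied $\dist(H_g,V_m)\le C_g\exp(-(\log m)^\beta)$ for every $g$ and $m$. The map $g\mapsto H_g$ is continuous, so by Baire's theorem one constant would serve on some ball. Part (i) then forces $\beta\le1+1/D$.
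\end{remark}

\subsection{Forecasting with the ensemble reservoir}

At each time $t=1,\ldots,n$, a forecaster receives $z_t\in\cZ$, announces $\widehat y_t$, and then observes $Y_t\in[-1,1]$. Let $n\ge16$ and $\bar m=\lceil\exp(\log n/\log\log n)\rceil$. Our forecaster has three steps.
\begin{enumerate}
\item Run the first $\bar m$ modules from the zero state, keeping only the first $\bar m$ terms of \eqref{eq:module}. Do not test \eqref{eq:accept}. Project each output $y_t/A$ onto the closed unit disc.
\item For each power of two $m\le\bar m$, run the Vovk--Azoury--Warmuth form of online ridge regression on the real and imaginary parts of the first $m$ outputs.
\item Clip these predictions to $[-1,1]$ and combine them by exponential weights.
\end{enumerate}

\begin{theorem}[Learning all stable analytic systems]\label{thm:learn}
For almost every sequence $(\omega_i)$, the forecaster uses $n^{o(1)}$ elementary operations on real numbers per step and has the following property. For each stable analytic system there is $C$ such that
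\[
\sum_{t=1}^n\Big[(\widehat y_t-Y_t)^2-(h(x_t)-Y_t)^2\Big]\le e^{C(\log n)^{D/(D+1)}}
\]
for all $n\ge16$, all data, and all initial states $x_0\in X$.
\end{theorem}

The proof is in Appendix~\ref{app:learn}. Suppose, for a fixed reservoir, that $h(x_t)$ is the conditional mean of $Y_t$ given $z_t$ and the past. Taking expectations gives
\[
\frac1n\sum_{t=1}^n\E\,(\widehat y_t-h(x_t))^2\le n^{-1+o(1)}.
\]
This requires no mixing or excitation assumption on the inputs. The state, the order, and the memory of the system all remain unknown to the forecaster.

\section{Illustration: comparison with Volterra series}\label{sec:ill}

\noindent{\bf A scalar contraction outside the Volterra RKHS.} Consider
\[
x_t=(\tfrac12-u_t^2)\,x_{t-1}+1,\qquad y_t=x_t,
\]
on $X=[-2,2]$. On the constant input $(u,0,\ldots,0)$ its output is $1/(\frac12+u^2)$, which has a pole at $u=i/\sqrt2$.

The feature map of~\cite{GGO} is a series whose $k$-th term, on this input, has norm $(\lambda/\sqrt{1-\tau^2|u|^2})^k$. Its parameters satisfy $\lambda<\sqrt{1-\tau^2}$, so the series converges uniformly for complex $|u|\le1$. Every continuous readout is thus holomorphic in $|u|<1$. The system lies outside the Volterra RKHS for all admissible $(\lambda,\tau)$, while it belongs to $\HH^{\rm ens}$.

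\medskip
\noindent{\bf The cost of memory.} For $\rho\in[1/2,1)$, consider the planar system
\[
x_t=\rho\,\frac{1+iu_t}{\sqrt2}\,x_{t-1}+1,\qquad y_t=\Real x_t .
\]
Take $z_t=(u_t,0,\ldots,0)$ with independent uniform signs $u_t$. Expanding $x_0$ shows that, for each of the $2^{k-1}$ sets $S\subset\{0,\ldots,k-1\}$ of even size, the Walsh function $\prod_{j\in S}u_{-j}$ has a coefficient of modulus at least $(\rho/\sqrt2)^k$ in $y_0$.

A polynomial with $m\le2^{k-2}$ monomials misses at least half of these functions. Its $L^2$ error is then at least $\rho^k/2$, and so its uniform error is at least
\[
\tfrac12\rho^3\,m^{-\log_2(1/\rho)} .
\]
This applies to every truncated Volterra series and to next-generation reservoir computing~\cite{NGRC}, even if the monomials are selected for this target. Accuracy $1/10$ requires a number of terms exponential in $1/(1-\rho)$ as $\rho\to1$. Theorem~\ref{thm:upper}, applied to the state $(1-\rho)x_t$, requires only quasi-polynomially many modules.

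\section{Conclusions}

Strong universality holds exactly, with continuous readouts, for systems that are finite-dimensional, analytic, and exponentially stable. It fails when any one of these properties is dropped. On this class, a random collection of small modules attains the best exponent of approximation available to a fixed reservoir, and it learns at an almost parametric rate in almost linear time.

These results are asymptotic. Their constants grow quickly with $N$, and we make no claim about performance at moderate sizes. We also have no scalar recursion for $K^{\rm ens}$ like the one that makes the Volterra kernel convenient in practice. Finally, for $N\ge2$ we have located the optimal exponent of $\log L$ only within $[D-1,D+1]$.

\appendix

\subsection{Classical results used in the proofs}

\noindent{\bf (T1) Bernstein--Walsh--Siciak theorem~\cite{Siciak}.} Let $Y\subset\R^D$ be compact and let $O\supset Y$ be open in $\C^D$. There are $b,C>0$ such that every bounded holomorphic $f$ on $O$ is within $Ce^{-bn}\sup_O|f|$, uniformly on $Y$, of a polynomial of degree at most $n$. (Compact subsets of $\R^D$ are polynomially convex. Uniformity in $f$ follows from the statement for each $f$ by Baire's theorem in $H^\infty(O)$.)

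\smallskip
\noindent{\bf (T2) Bernstein's lemma~\cite[Section 5.5]{Ransford}.} A polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $R^n$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $R$.

\smallskip
\noindent{\bf (T3) Two-constants theorem~\cite[Section 4.3]{Ransford}.} Let $f$ be a holomorphic map from a bounded planar domain into a Banach space, with $\|f\|\le2$. Suppose that $\limsup\|f\|\le\varepsilon$ at each point of a boundary segment. Then $\|f(\lambda)\|\le2^{1-\gamma}\varepsilon^\gamma$, where $\gamma$ is the harmonic measure of the segment at $\lambda$.

\smallskip
\noindent{\bf (T4) Online regression~\cite[Theorems 11.8 and 3.2]{CBL}.} For features in $[-1,1]^p$ and outcomes in $[-1,1]$, the total squared loss of the Vovk--Azoury--Warmuth forecaster exceeds that of any fixed readout $W$ by at most $\|W\|_2^2+p\log(1+n)$. Exponential weighting of $k$ forecasters with values in $[-1,1]$ exceeds the loss of the best one by at most $8\log k$.

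\subsection{The modules near a given target}\label{app:cells}

Fix $X$ and $r$. Here and in Appendices~\ref{app:exact} and~\ref{app:upper}, the positive constants $c,C$ depend only on $X,r,d,\pi_0$ and may change from line to line.

\begin{lemma}\label{lem:exp}
There are $Y,a,B$, and $\delta\in(0,r/4]$ such that
\[
U:=\{x\in\C^N:\dist(x,X)<\delta\}\times\cZ
\]
lies in the interior of $\Omega$ and the following holds. For every $L$, the map $G$ of each system in $\cS(X,r,L)$ coincides on $U$ with some $G_{\theta^*}$ satisfying $|\theta^*_k|\le\frac12e^{-an_k}$.
\end{lemma}

\begin{proof}
Choose $Y$ containing $X\times\cZ$ and contained in its $r/4$-neighborhood. Each $p_k$ is orthogonal to the polynomials of lower degree, so (T1) gives $|\int_YGp_k|\le Ce^{-bn_k}$. Take $a\le b/4$ and set $\theta_k^*=B^{-1}e^{3an_k}\int_YGp_k$. The bound on $\theta_k^*$ holds for large $B$.

On a cube $Q$ of $Y$, expand $p_k$ in normalized tensor Legendre polynomials. There are at most $n_k^D$ terms. Each has a coefficient of modulus at most $1$, total degree less than $n_k$, and supremum at most $Cn_k^{D/2}$ on $Q$. Applying (T2) in each variable with $R=e^{a/2}$ gives $|p_k|\le Cn_k^{3D/2}e^{an_k/2}$ on a complex neighborhood of $Q$ that does not depend on $k$.

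For large $B$ and small $\delta$, the set $\Omega$ therefore contains the open $\delta$-neighborhood of every $Q$. On that connected set, $G$ and $G_{\theta^*}$ are holomorphic. They agree on $Q$, since they have the same expansion in $L^2(Y)$, and hence they agree throughout.
\end{proof}

\begin{lemma}\label{lem:robust}
There are $c_0\in(0,1)$ and $C_0$ with the following property, where $\eta=c_0L^{-4}$ and $J=\lceil C_0L^3\rceil$. Let $F$ be the state map of a system in $\cS(X,r,L)$. Let $\widetilde F$ be holomorphic in $x$ with $|\widetilde F-F|\le\eta$ on $U$. Then, for all words $v$ and all $w\in\cZ^k$,
\[
\dist(\widetilde F_v(0),X)\le\delta/2,\quad |\widetilde F_{vw}(0)-\widetilde F_w(0)|\le Je^{-k/J}.
\]
\end{lemma}

\begin{proof}
Take $c_0\le\delta/16$, so that $8L^2\eta\le\delta/2$. Let $x_t$ and $\widetilde x_t$ be the orbits of $0$ under $F$ and $\widetilde F$ for the same inputs. By Cauchy's estimates, $e_t=\widetilde x_t-x_t$ satisfies
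\[
|e_t-F'(x_{t-1},z_t)e_{t-1}|\le\eta+C|e_{t-1}|^2
\]
as long as $|e_{t-1}|\le\delta/2$. For small $c_0$, the right side is at most $2\eta$ whenever $|e_{t-1}|\le4L^2\eta$. We have $\sum_{k\ge0}Le^{-k/L}\le2L^2$. Variation of constants, \eqref{eq:stab}, and induction thus give $|e_t|\le4L^2\eta$ for all $t$. This proves the first claim.

Now restart the clock after $v$. Let $\Delta_t$ be the difference between the $\widetilde F$-orbits of $\widetilde F_v(0)$ and $0$ along $w$, and let $x_t$ be the $F$-orbit of $F_v(0)$. We always have $|\Delta_t|\le L+1$. Let $t_0$ be the least integer with $Le^{-t_0/L}\le4L^2\eta$. For $t\ge t_0$, both perturbed orbits lie in the ball of radius $8L^2\eta$ about $x_t$, by \eqref{eq:stab} and the first part. Cauchy's estimates on that ball give
\[
|\Delta_{t+1}-F'(x_t,z_{t+1})\Delta_t|\le CL^2\eta|\Delta_t|\le\frac{|\Delta_t|}{4L^2}
\]
for small $c_0$. Variation of constants and the discrete Gronwall inequality yield
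\[
|\Delta_t|\le L|\Delta_{t_0}|\Big(e^{-1/L}+\frac1{4L}\Big)^{t-t_0}\le Le^{-(t-t_0)/(2L)} .
\]
Hence $|\Delta_t|\le(L+1)e^{(t_0-t)/(2L)}$ for all $t\ge0$. Since $e^{t_0/(2L)}\le CL^{3/2}$, the second claim follows.
\end{proof}

\noindent{\bf Cells.} Given $L$, the two lemmas determine a type $\iota$. Index the scalar entries of $\theta$ by $j$, and write $n_j=n_k$ when $j$ is an entry of $\theta_k$. Choose an integer $n_*\le C\log L$ and a rational $\kappa\in[cL^{-4},1/2]$ such that
\begin{equation}\label{eq:small}
2B^2\Big(\kappa\sum_{k}e^{-an_k}+\sum_{k:\,n_k>n_*}e^{-an_k}\Big)\le\eta .
\end{equation}
At most $C\log^DL$ entries have $n_j\le n_*$. A {\bfi cell} is the set of modules of type $\iota$ whose coefficients have the form
\begin{equation}\label{eq:cell}
\theta_j=\begin{cases}b_j+\kappa\zeta_j,&n_j\le n_*,\\ \zeta_j,&n_j>n_*,\end{cases}\qquad|\zeta_j|\le1 .
\end{equation}
The centers $b_j$ are taken from a fixed $\frac12\kappa e^{-an_*}$-net of the disc of radius $1/2$, which consists of at most $L^C$ rational points of that disc. All cells have the same probability $q$. The type $\iota$ has probability at least $cL^{-6}$, so
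\begin{equation}\label{eq:count}
\max\{1/q,\ \#\text{cells}\}\le\exp(C\log^{D+1}L).
\end{equation}

Fix $H\in\cS(X,r,L)$. By Lemma~\ref{lem:exp}, its coefficients $\theta^*$ lie in a cell in which their coordinates satisfy
\begin{equation}\label{eq:zstar}
|\zeta_j^*|\le\tfrac12e^{-an_j}\quad\text{for all }j .
\end{equation}

\medskip
\noindent{\bf Expansion on the cell of $H$.} Extend \eqref{eq:module} and \eqref{eq:cell} to the larger polydisc $|\zeta_j|\le e^{an_j}$. There $|\zeta_j-\zeta_j^*|\le2e^{an_j}$, so \eqref{eq:small} gives $|G_\theta-G|\le\eta$ on $U$. Lemma~\ref{lem:robust} applies. In particular, all modules in the cell are accepted.

The maps $h_\theta$ are bounded by $C$ on $U$. They are therefore uniformly Lipschitz in $x$ on the $\delta/2$-neighborhood of $X$. Consequently, the output obtained by starting from zero $k$ steps in the past converges to a limit $\Phi_\zeta(\bz)$, with error at most
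\begin{equation}\label{eq:transient}
CJe^{-k/J},
\end{equation}
uniformly in $\zeta$ and $\bz$. The limit is bounded by $C$. As a uniform limit, it is continuous in $\zeta$ for the product topology and holomorphic in any finite set of coordinates. We have $\Phi_{\zeta^*}=H$, and $\Phi_\zeta=A\phi_\omega$ on the cell.

For a finitely supported multi-index $\nu$, set $\langle\nu\rangle=\sum_j\nu_jn_j$, and define $Z(s)=\sum_\nu e^{-s\langle\nu\rangle}=\prod_j(1-e^{-sn_j})^{-1}$. For all $s>0$,
\begin{equation}\label{eq:Z}
\log Z(s)\le(N+1)\sum_{l\ge1}\frac1l\sum_{k\ge1}e^{-lsk^{1/D}}\le\frac{2(N+1)D!}{s^{D}} .
\end{equation}
Cauchy's estimates on the larger polydisc now give, for $|\zeta_j|\le1$,
\begin{equation}\label{eq:taylor}
\Phi_\zeta=\sum_\nu T_\nu\,\zeta^\nu,\qquad\|T_\nu\|_\infty\le Ce^{-a\langle\nu\rangle}.
\end{equation}
Indeed, the identity holds for finitely supported $\zeta$. The series converges uniformly by \eqref{eq:Z}, so the identity extends to all $\zeta$ by continuity.

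\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Let $E$ be the part of the cell of $H$ on which $|\zeta_j-\zeta_j^*|\le1-|\zeta_j^*|$ for all $j$. By \eqref{eq:zstar},
\[
\mu(E)=q\prod_j(1-|\zeta_j^*|)^2\ge cq .
\]
Conditionally on $E$, the $\zeta_j$ are independent and uniform on discs centered at $\zeta_j^*$. The conditional mean of $\zeta^\nu$ is therefore $(\zeta^*)^\nu$. Integrating \eqref{eq:taylor} term by term proves \eqref{eq:mean}.

The right side of \eqref{eq:mean} is real. It is the readout given by the vector $W\in\cX$ with last coordinate $A\mathbf 1_E/\mu(E)$ and all other coordinates zero. This vector has $\|W\|^2=A^2/\mu(E)$, and \eqref{eq:count} gives the norm bound. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:no}}\label{app:no}

Let $\HH$ be the complexification of the RKHS of a continuous kernel $K$. It is separable, and its closed balls are closed under pointwise limits. Let $f$ be a random element of $\HH$ with $\|f\|\le R$. Let $(e_j)$ be orthonormal scalar random variables and let $\bz^j\in\cI$. Then
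\begin{equation}\label{eq:bessel}
\sum_j\big|\E[f(\bz^j)\overline{e_j}]\big|^2\le\|K\|_\infty\sum_j\|\E[f\overline{e_j}]\|^2\le\|K\|_\infty R^2,
\end{equation}
by the reproducing property and Bessel's inequality. In each part we suppose that $\HH$ contains the whole class and contradict \eqref{eq:bessel}. All test inputs have the form $z_t=(u_t,0,\ldots,0)$.

\smallskip
\noindent{\bf (i)} For $b\in C^\infty[-1,1]$, the system $x_t=x_{t-1}/2+b(u_t)$ has the state functional $x_b=\sum_{j\ge0}2^{-j}b(u_{-j})$. Apply the closed graph theorem to $h\mapsto h\circ x_b$, defined on smooth $2\pi$-periodic functions. It gives an integer $p$ such that
\[
\|e^{iQx_b}\|\le pQ^p\quad\text{for all integers }Q\ge1 .
\]
For fixed $p$, this is a closed condition on $b$. By Baire's theorem, one $p$ works on a set $\{b:\|b-b_0\|_{C^s}\le\varepsilon\}$.

Given $k$, set $v_l=l2^{-k}$ for $1\le l\le2^k$. Take smooth bumps $\chi_l$ with disjoint supports, $\chi_l(v_l)=1$, $\chi_l(0)=0$, and $\|\chi_l\|_{C^s}\le C2^{ks}$. With $\beta_l$ independent and uniform on $[0,2\pi]$, put
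\[
b=b_0+Q^{-1}2^{k-1}\sum_l\beta_l\chi_l .
\]
We can choose $Q=O(2^{k(s+1)})$ so that $\|b-b_0\|_{C^s}\le\varepsilon$.

Consider the input with $u_{-j}=v_{l_j}$ for $0\le j<k$ and zeros before. On it, $e^{iQx_b}$ is a nonrandom unimodular multiple of $\exp(i\sum_j2^{k-1-j}\beta_{l_j})$. By uniqueness of binary expansions, the $2^{k^2}$ words $(l_0,\ldots,l_{k-1})$ give distinct characters. Hence \eqref{eq:bessel} implies $2^{k^2}\le\|K\|_\infty p^2Q^{2p}=2^{O(k)}$, which is false for large $k$.

\smallskip
\noindent{\bf (ii)} On the disc $|x|\le1/2$ in $\C$, consider
\[
F_\beta(x,z)=(1-u^2)e^{i\beta}x(1-|x|^2)+u^2/2,\quad\beta\in[0,2\pi].
\]
The disc is invariant. The real Jacobian of $x(1-|x|^2)$ is symmetric with eigenvalues $1-|x|^2$ and $1-3|x|^2$, so this map strictly decreases distances on the disc. By compactness, distances above any $\varepsilon>0$ shrink by a uniform factor. The diameters of the $k$-step images thus tend to zero, uniformly in the input and in $\beta$. The ESP and the FMP follow, and the state functional $H_\beta(\bz)$ is continuous in $\beta$.

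The real and imaginary parts of $H_\beta$ lie in $\HH$ by assumption. For some $R$, the closed set $E=\{\beta:\|H_\beta\|\le R\}$ therefore has positive measure. Let $\bz^j$ have $u_{-j}=1$ and zeros elsewhere. Then $H_\beta(\bz^j)=\varrho_je^{ij\beta}$, where $\varrho_0=1/2$ and $\varrho_{j+1}=\varrho_j(1-\varrho_j^2)$.

Applying \eqref{eq:bessel} to $\mathbf 1_E(\beta)H_\beta$ and $e_j=e^{ij\beta}$, with $\beta$ uniform, gives $\sum_j\varrho_j^2<\infty$. But then $\varrho_j=\frac12\prod_{l<j}(1-\varrho_l^2)$ has a positive limit, a contradiction.

\smallskip
\noindent{\bf (iii)} On the completed tensor algebra of $\R^2$, with $\rho=0.9$, consider
\[
x_t=\rho\,x_{t-1}\otimes\big(\tfrac{1+u_t}2,\tfrac{1-u_t}2\big)+1 .
\]
This is a contraction, even for complex $|u_t|\le1$. Index the canonical basis by finite words $v$ of signs, and take $h(x)=\sum_vQ_vx_v^2$ with $Q\in\ell^\infty$. On sign inputs the functional is $H_Q=\sum_k\rho^{2k}Q_{v_k}$, where $v_k$ lists the last $k$ signs.

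The closed graph theorem gives $\|H_Q\|\le R\sup_v|Q_v|$. Let the $Q_v$ be independent random signs on the words of length $k$, and zero on all other words. Then \eqref{eq:bessel} gives $(2\rho^4)^k\le\|K\|_\infty R^2$ for all $k$, although $2\rho^4>1$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Set $t=c_1(\log m)^{1+1/D}$ and $\Lambda=\{\nu:\langle\nu\rangle\le t\}$. By \eqref{eq:Z} with $s=t^{-1/(D+1)}$,
\[
\#\Lambda\le e^{st}Z(s)\le\exp(Ct^{D/(D+1)})\le m^{1/6},
\]
provided that $c_1=c_1(N,d)$ is small.

Fix a cell. For $\nu\in\Lambda$, define
\[
\psi_\nu(\omega)=q^{-1/2}\prod_j\sqrt{\nu_j+1}\,\zeta_j^{\nu_j}
\]
on the cell, and $\psi_\nu=0$ outside it. These functions are orthonormal in $L^2(\mu)$. The set $\Lambda$ contains all $\prod_j(\nu_j+1)$ multi-indices below $\nu$, so $|\psi_\nu|^2\le\#\Lambda/q$.

Let $\psi$ be the column vector $(\psi_\nu)_{\nu\in\Lambda}$ and let $\Gamma=\frac1m\sum_{i\le m}\psi(\omega_i)\psi(\omega_i)^*$. In the Frobenius norm, $\E\|\Gamma-I\|^2\le(\#\Lambda)^3/(qm)$. Hence
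\begin{equation}\label{eq:prob}
\mathbb P\big(\|\Gamma-I\|>\tfrac12\big)\le\frac{4}{q\sqrt m}.
\end{equation}
By \eqref{eq:count} and the hypothesis on $m$, we have $\|\Gamma-I\|\le1/2$ for all cells with probability at least $1-m^{-1/4}$.

Assume this, and consider the cell of a target $H$. Let $v$ be the value of $\psi$ at $\zeta^*$. By \eqref{eq:zstar},
\[
\|v\|_2^2\le q^{-1}\prod_j(1-|\zeta_j^*|^2)^{-2}\le C/q .
\]
Set $w_i=\frac1m\psi(\omega_i)^*\Gamma^{-1}v$. These weights vanish outside the cell and satisfy
\begin{equation}\label{eq:weights}
\sum_iw_i\psi(\omega_i)=v,\quad\|w\|_2^2\le\frac{C}{qm},\quad\|w\|_1\le\frac{C}{\sqrt q},
\end{equation}
because $\|w\|_2^2=v^*\Gamma^{-1}v/m$.

The first identity says that the weights reproduce $(\zeta^*)^\nu$ for every $\nu\in\Lambda$. With $W=Aw$, the expansion \eqref{eq:taylor} gives
\begin{align*}
\Big\|H-\sum_iW_i\phi_i\Big\|_\infty&\le(1+\|w\|_1)\sum_{\nu\notin\Lambda}\|T_\nu\|_\infty\\
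&\le Cq^{-1/2}e^{-at/2}Z(a/2).
\end{align*}
If the constant in the hypothesis on $m$ is large enough, \eqref{eq:count} shows that this is at most $e^{-at/4}$ and that $\|W\|_2\le1$. Taking real parts proves \eqref{eq:rate}.

As $X$, $r$, and $L$ vary, only countably many cells occur. The event in \eqref{eq:prob} depends only on the cell and on $m$. By the Borel--Cantelli lemma, almost surely each cell has $\|\Gamma-I\|\le1/2$ for all large powers of two. For general $m$, use the first $2^{\lfloor\log_2m\rfloor}$ modules and decrease $c$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent{\bf Part (i).} Allow $g$ to be complex, with $\|g\|_*\le1$. On the polydisc of radius $2$ we have $|g|\le1$ and $\sum_i|\partial_ig|\le1/4$. Thus \eqref{eq:narx} preserves $|y_t|\le2$, is nonexpansive, and contracts by a factor $4$ every $N$ steps. This proves the stated membership in $\cS$ for real $g$. It also shows that $\|H_g\|_\infty\le2$ and that $g\mapsto H_g$ is continuous and holomorphic along complex lines. Constants below depend only on $N$, $d$, and $\mathcal B$.

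\smallskip
\noindent{\it Step 1: complex coefficients.} Let $[f]=\dist(f,V+iV)$, which is a quotient norm, and let $\varepsilon=\sup_{g\in\mathcal B}\dist(H_g,V)$. We may assume that $\mathcal B$ is closed, with center $g_0$ and radius $\varrho\le1/2$.

For real $g$ with $\|g\|_*\le1/2$, consider $g_0+\lambda(g-g_0)$. It has norm at most $1$ for complex $\lambda$ within $\varrho/2$ of $[0,1]$, and it lies in $\mathcal B$ for $\lambda\in[0,\varrho/2]$. Apply (T3) on this neighborhood slit along $[0,\varrho/2]$, at $\lambda=1$. This gives $[H_g]\le2\varepsilon^{\gamma_1}$ with $\gamma_1>0$.

Next let $g=g_1+ig_2$, with $g_1,g_2$ real and $\|g\|_*\le1/6$. Apply (T3) to $g_1+\lambda g_2$ on the upper half of the disc $|\lambda|<2$, at $\lambda=i$. We obtain $\gamma=\gamma(\varrho)>0$ such that
\begin{equation}\label{eq:complex}
[H_g]\le2\varepsilon^\gamma\quad\text{for all complex $g$ with }\|g\|_*\le1/6 .
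\end{equation}

\smallskip
\noindent{\it Step 2: polynomials close to $V$.} Let $k\ge2$ be even, $\mathcal A=\{k+1,\ldots,2k\}^D$, and $\ell=k^D/2$. For each $S\subset\mathcal A$ with $\ell$ elements, consider
\[
g(\xi)=\theta_0\,\xi_N+\sum_{\alpha\in S}\theta_\alpha\xi^\alpha .
\]
Let $P_S$ be the Taylor coefficient of $\theta_0^\ell\prod_{\alpha\in S}\theta_\alpha$ in $H_g$. We have $\|g\|_*\le1/6$ on a polydisc of radius $e^{-Ck}$ in the variables $\theta$. Cauchy's formula and \eqref{eq:complex} give
\begin{equation}\label{eq:close}
[P_S]\le e^{Ck\ell}\varepsilon^\gamma .
\end{equation}

\smallskip
\noindent{\it Step 3: each $P_S$ has a monomial of its own.} Let $y_t^{(p)}$ be the part of $y_t$ of degree $p$ in $\theta$, so that $y_t^{(0)}=u_t$. By induction in \eqref{eq:narx}, it is a polynomial of degree at most $1+2kDp$ in $z_t,\ldots,z_{t-pN}$. Define the blocks of variables
\[
\mathbf v_i=(u_{-iN-1},\ldots,u_{-iN-N},z_{-iN}).
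\]
For $p\ge1$, the terms of $y_0^{(p)}$ that involve the time $-pN$ sum to
\[
g(\mathbf v_{p-1})\prod_{i=0}^{p-2}\partial_Ng(\mathbf v_i).
\]
This is clear for $p=1$. For $p\ge2$, that time can be reached only through a factor $y_{-N}^{(p-1)}$. All other state factors then have degree zero in $\theta$. These terms add up to $\partial_Ng(\mathbf v_0)\,y_{-N}^{(p-1)}$, and induction applies.

Take $p=2\ell$, and let $\mathbf e$ be the exponent vector of $\xi_N$. The terms of $P_S$ containing $u_{-pN}$ are indexed by the sequences $(\alpha^0,\ldots,\alpha^{p-1})$ in which each element of $S$ occurs once and $\mathbf e$ occurs $\ell$ times. Each sequence contributes a positive integer multiple of
\begin{equation}\label{eq:mono}
u_{-pN}\prod_{i=0}^{p-1}\mathbf v_i^{\alpha^i-\mathbf e}.
\end{equation}
Let $M_S$ be the monomial obtained by placing the elements of $S$, in some order, at the even positions.

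In \eqref{eq:mono}, the variable $u_0$ occurs exactly when $\alpha^0\ne\mathbf e$. For $1\le i<p$, the exponent of $u_{-iN}$ is $\alpha_N^{i-1}-1+\alpha^i_{N+1}$. It is zero if both $\alpha^{i-1}$ and $\alpha^i$ equal $\mathbf e$. It lies in $[1,2k]$ if exactly one does, and it exceeds $2k$ if neither does.

Any sequence that produces $M_S$ therefore has $\mathbf e$ exactly at the odd positions. The even blocks have disjoint variables, so $M_S$ determines the remaining entries. The coefficient of $M_S$ is thus at least $1$ in $P_S$, and it is zero in $P_{S'}$ for $S'\ne S$.

\smallskip
\noindent{\it Step 4: counting dimensions.} A polynomial $P$ of degree at most $n$ on $\cI$ has coefficients bounded by $(5\sqrt d)^n\|P\|_\infty$. To see this, apply (T2) to $\lambda\mapsto P(\xi+\lambda\xi')$, where $\xi,\xi'$ have real entries of modulus at most $1/(2\sqrt d)$. This gives $|P(\xi+i\xi')|\le(1+\sqrt2)^n\|P\|_\infty$, and Cauchy's estimate proves the claim. By Step 3,
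\begin{equation}\label{eq:indep}
\Big\|\sum_Sc_SP_S\Big\|_\infty\ge e^{-Ck\ell}\max_S|c_S|
\end{equation}
for all complex $c_S$.

The number of sets $S$ is $\binom{2\ell}{\ell}\in[2^\ell,4^\ell]$. Choose the least even $k$ with $2^\ell>m$. The best approximations of the $P_S$ in $V+iV$ then satisfy a linear relation with coefficients $c_S$, where $\max_S|c_S|=1$. Combining \eqref{eq:close} and \eqref{eq:indep} gives $e^{-Ck\ell}\le4^\ell e^{Ck\ell}\varepsilon^\gamma$. Since $k\ell\le C(\log m)^{1+1/D}$, part (i) follows.

\medskip
\noindent{\bf Part (ii).} Let $X$ be the product of $[-1,1]^{N-2}$, used as a delay line, with the closed unit disc. On the disc, consider
\[
x_t=\rho\,e^{i\varphi(u_{t-1},\ldots,u_{t-N+2},z_t)}x_{t-1}+1-\rho,
\]
with output $\Real x_t$. The delay line is absent when $N=2$.

Take the grid $\{j/(k\sqrt d):0\le j\le k\}^{D-2}$, and let $\mathcal N$ be the set of its $k^{D-2}$ nodes with no zero coordinate. For $\beta\in[0,2\pi]^{\mathcal N}$, let $\varphi$ be the tensor Lagrange interpolant equal to $\beta_v/Q$ at $v\in\mathcal N$ and to zero at the other nodes. The univariate Lagrange polynomials are bounded by $(6e\sqrt d)^k$ on the disc of radius $2$. Some integer $Q=e^{O(k)}$ therefore ensures that $|\varphi|\le1$ on the polydisc of radius $2$.

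For $v\in\mathcal N$, form a block of $N-1$ grid-valued inputs that presents the argument $v$ to $\varphi$, followed by one zero input. In a concatenation of blocks, every other argument of $\varphi$ is a node with a zero coordinate. Each block thus contributes the phase $\beta_v/Q$. For $\mathbf n\in\{1,\ldots,2^k\}^{\mathcal N}$, let $\bz^{\mathbf n}$ consist of zeros followed by $Qn_v$ copies of each block $v$. There are $R=2^{k^{D-1}}$ such inputs, and their block parts have length at most $T=NQ2^kk^{D-2}$.

Set $\rho=1-1/(20T)$. The delay line forgets its state in $N$ steps and the derivatives of $\varphi$ are bounded on the real arguments. These systems therefore belong to $\cS(X,1/10,L)$ whenever $L\ge e^{Ck}$.

The state on the disc equals $1$ after the initial zeros. Each later step differs from a pure rotation by at most $2(1-\rho)$. The output on $\bz^{\mathbf n}$ is hence within $1/10$ of $\cos(\mathbf n\cdot\beta)$. By hypothesis, the vector $(\cos(\mathbf n\cdot\beta))_{\mathbf n}\in\R^R$ is then within Euclidean distance $\sqrt R/5$ of a fixed subspace of dimension at most $m$.

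For uniform $\beta$, this vector has second moment matrix $I/2$. Its mean squared distance from the subspace is thus at least $(R-m)/2$. It follows that $m\ge R/2$. Taking $k=\lfloor C^{-1}\log L\rfloor$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

By the law of large numbers, the orders and the numbers of cubes of the first $\bar m$ modules almost surely sum to $O(\bar m)$. Orthonormalizing $\bar m$ monomials, updating the truncated modules, and updating the regressions each take $\bar m^{O(1)}=n^{o(1)}$ operations.

Fix a sequence $(\omega_i)$ for which the last paragraph of Appendix~\ref{app:upper} also applies, and fix a target. Constants may now depend on both. The regret is at most $4n$, so it suffices to treat large $n$.

Let $m$ be the least power of two for which the right side of \eqref{eq:rate} is at most $1/n$. Then
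\[
m\le\exp\big(C(\log n)^{D/(D+1)}\big)\le\bar m .
\]
Let $W$ be the readout constructed in Appendix~\ref{app:upper}. It is supported on the cell of the target and satisfies $\|W\|_2\le1$. By \eqref{eq:weights}, it also satisfies $\|W\|_1\le C$.

For large $n$, truncating a module in this cell only sets to zero some coordinates $\zeta_j$ with $n_j\ge\bar m^{1/D}>n_*$. The truncated module still lies in the cell. It is therefore accepted, and the projection does not alter its output. By \eqref{eq:taylor}, truncation changes its functional by at most $C\exp(-a\bar m^{1/D}/2)\le1/n$.

Complete the input history with zeros. By \eqref{eq:transient}, starting the modules at zero adds an error of at most $Ce^{-t/J}$ at time $t$. By \eqref{eq:stab}, the initial state of the target adds an error of at most $Ce^{-t/L}$. The computed features $f_{i,t}$ consequently satisfy
\[
\sum_{t=1}^n\Big|h(x_t)-\Real\sum_{i\le m}W_if_{i,t}\Big|\le C .
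\]
Both predictors are bounded by $C$, so their total squared losses differ by at most $C$. Clipping does not increase the loss. By (T4), the regret is at most
\[
C+2m\log(1+n)+8\log(1+\log_2\bar m),
\]
which gives the stated bound. \hfill$\blacksquare$

\end{document}
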